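# A Short Proof of Fenchel's Duality Theorem for Semimodular Functions

Claude

*Autonomous unpublished manuscript*

Abstract — We give a short proof of Fujishige's Fenchel-type min-max theorem for a submodular and a supermodular function on a distributive lattice of subsets of a finite set. The dual vector is fixed one component at a time, and each step rests on a single submodular inequality for pairs of sets. The proof uses no intersection or separation theorem, linear programming duality or convex extension, and it never passes to functions on a smaller ground set. It also applies to two different lattices with a common member, and it yields an integral dual optimum when both functions are integer-valued.

## 1. Introduction

Let $E$ be a finite set. By a *distributive lattice* we mean a nonempty family $\mathcal D\subseteq 2^E$ closed under union and intersection. A function $f:\mathcal D\to R$ is *submodular* if

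$$f(A)+f(A')\ge f(A\cup A')+f(A\cap A')\qquad(A,A'\in\mathcal D),$$

and $g$ is *supermodular* if $-g$ is submodular. Functions of either kind are called *semimodular*.

The main theorem of Fujishige [4, Theorem 3.4] (see also [5]) says that, for such $f$ and $g$ on $\mathcal D$, the minimum of $f-g$ equals the maximum of the difference $g^*-f^*$ of their conjugates. It is deduced there from Edmonds' intersection theorem [1], which carries the difficulty.

We shall prove the theorem from the definitions. The dual problem asks for a vector that satisfies one inequality for each pair of sets. We satisfy these inequalities in stages, allowing the two sets of a pair to differ in one more element at each stage. Extending one component at a time is the classical device of the Hahn–Banach theorem. Our contribution is to carry it out on pairs of sets of the original lattices, where it needs no auxiliary lemma. Section 3 contains the proof, and Section 4 compares it with earlier ones.

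## 2. Preliminaries

For $x\in R^E$ and $A\subseteq E$ put $x(A)=\sum_{e\in A}x(e)$. Let $\mathcal D_1,\mathcal D_2\subseteq 2^E$ be distributive lattices. The *conjugate functions* of a submodular $f:\mathcal D_1\to R$ and a supermodular $g:\mathcal D_2\to R$ are

$$f^*(x)=\max\{x(A)-f(A)\mid A\in\mathcal D_1\},\tag{2.1}$$

$$g^*(x)=\min\{x(B)-g(B)\mid B\in\mathcal D_2\}.\tag{2.2}$$

A *pair* always means a member $(A,B)$ of $\mathcal D_1\times\mathcal D_2$. It *agrees outside* $S\subseteq E$ if $A-S=B-S$.

## 3. Fenchel's Duality Theorem for Semimodular Functions

**Theorem 3.1:** Let $f:\mathcal D_1\to R$ be submodular and $g:\mathcal D_2\to R$ be supermodular, where $\mathcal D_1\cap\mathcal D_2\ne\emptyset$. Then

$$\min\{f(A)-g(A)\mid A\in\mathcal D_1\cap\mathcal D_2\}=\max\{g^*(x)-f^*(x)\mid x\in R^E\}.\tag{3.1}$$

If $f$ and $g$ are integer-valued, the maximum is attained by an integral vector.

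(Proof) Let $\mu$ be the left-hand side of (3.1), and put

$$h_x(A,B)=f(A)-x(A)+x(B)-g(B)-\mu .$$

The minimum of $h_x$ over all pairs is $g^*(x)-f^*(x)-\mu$. It is at most $0$, since $h_x(A,A)=0$ for a minimizer $A$ of $f-g$. Hence it suffices to find $x$ with $h_x\ge0$. We show by induction on $|S|$ that for each $S\subseteq E$ there is an $x$ such that

$$h_x(A,B)\ge0\quad\text{for all pairs that agree outside }S.\tag{3.2}$$

For $S=\emptyset$ take $x=0$. The case $S=E$ is what we need.

Suppose that $x$ satisfies (3.2), and let $e\in E-S$. The pairs that agree outside $S\cup\{e\}$ but not outside $S$ are of two kinds: pairs $(A,B)$ with $e\in A-B$, and pairs $(A',B')$ with $e\in B'-A'$. Adding $t$ to $x(e)$ lowers $h_x$ by $t$ on the first kind, raises it by $t$ on the second, and leaves it unchanged on the pairs in (3.2). So we need a number $t$ with

$$-h_x(A',B')\le t\le h_x(A,B)\tag{3.3}$$

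for all pairs of the respective kinds.

Take one pair of each kind. The element $e$ lies in both $A\cup A'$ and $B\cup B'$, and in neither $A\cap A'$ nor $B\cap B'$. Thus $(A\cup A',B\cup B')$ and $(A\cap A',B\cap B')$ agree outside $S$. Since $f-x$ and $x-g$ are submodular, (3.2) gives

$$h_x(A,B)+h_x(A',B')\ \ge\ h_x(A\cup A',B\cup B')+h_x(A\cap A',B\cap B')\ \ge\ 0.\tag{3.4}$$

Therefore no lower bound in (3.3) exceeds any upper bound. As there are finitely many bounds, we can take $t$ to be one of them, or $0$ if there are none. This completes the induction, and it keeps $x$ integral if $f$ and $g$ are integer-valued. Q.E.D.

Theorem 3.4 of [4] is (3.1) in the case where $\mathcal D_1=\mathcal D_2$ contains the empty set and $f(\emptyset)=g(\emptyset)=0$. Frank's discrete separation theorem [2] follows at once.

**Corollary 3.2:** In Theorem 3.1 suppose that $\emptyset\in\mathcal D_1\cap\mathcal D_2$, that $f(\emptyset)=g(\emptyset)=0$, and that $g\le f$ on $\mathcal D_1\cap\mathcal D_2$. Then there is an $x\in R^E$ with

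$$x(A)\le f(A)\quad(A\in\mathcal D_1),\qquad x(B)\ge g(B)\quad(B\in\mathcal D_2).\tag{3.5}$$

It can be chosen integral if $f$ and $g$ are integer-valued.

(Proof) Here $\mu=0$. For the vector constructed above, (3.5) consists of the inequalities $h_x(A,\emptyset)\ge0$ and $h_x(\emptyset,B)\ge0$. Q.E.D.

## 4. Relation to Earlier Proofs

Earlier proofs mostly establish the intersection theorem or the separation theorem, and then pass to (3.1).

**Polyhedral and algorithmic proofs.** The standard proof of the intersection theorem (see [1] and [10, Chapter 46]) uses linear programming duality and uncrossing, with total unimodularity for the integral statement. Frank [2] obtained the separation theorem from an augmenting-path algorithm. Li and DeVos [6] have recently given a short inductive proof of a related separation theorem for zero-sum jump systems. It works with the exchange axiom for integer vectors and needs two preparatory lemmas.

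**Convex extensions.** Lovász [7] showed that a submodular function has a natural convex extension, so that real separation follows from the separation of convex sets. In [8, Theorem 5.1] he applies the Hahn–Banach theorem to the difference of the two extensions, evaluated at two independent arguments. Our $h_x$ doubles the argument in the same way. That route requires the convexity of the extension and the Hahn–Banach theorem, and it does not by itself give integrality. Inequality (3.4) takes the place of both ingredients.

**Passing to a smaller ground set.** The most elementary proofs known to us are inductions on $|E|$; see [3] for a textbook account of the separation theorem. One kind restricts to and contracts a set on which the two functions coincide, and must first produce such a set. Another eliminates one element. The latter is the closest to ours. We regard it as known, although we cannot name its first source. For $\mathcal D_1=\mathcal D_2=2^E$ and $g\le f$ it runs as follows.

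(i) Show by uncrossing that some $t$ satisfies
$$g(A\cup\{e\})-f(A)\le t\le f(B\cup\{e\})-g(B)\qquad(A,B\subseteq E-\{e\}).$$

(ii) On the subsets of $E-\{e\}$ define
$$f'(A)=\min\{f(A),\,f(A\cup\{e\})-t\},\qquad g'(A)=\max\{g(A),\,g(A\cup\{e\})-t\},$$
and check that $g'\le f'$.

(iii) Show, by a second uncrossing, that $f'$ is submodular and $g'$ is supermodular.

(iv) Separate $f'$ and $g'$ by induction, lift the separating function to $E$, and translate the result into (3.1).

Our step with $S=\emptyset$ is essentially (i), and (3.2) expresses the inequality between the reduced functions in terms of the original ones. The simplification comes from the fact that the pairs agreeing outside any given set are closed under componentwise union and intersection. Hence the uncrossing in (i) works for the original $f$ and $g$ at every stage. The reduced functions in (ii) are never formed, and (iii) and (iv) disappear. General lattices also need no extra work, since the domains never change. We have not found this form of the argument in the literature.

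## 5. Concluding Remarks

The proof can be read as Fourier–Motzkin elimination for the system $h_x\ge0$. By (3.4), every inequality produced by eliminating a variable is implied by two inequalities already in the system. Murota and Tamura [9] exploit a redundancy of this type for subgradients of integrally convex functions.

The bounds in (3.3) may range over exponentially many pairs, and we make no claim about the efficiency of the construction.
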